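# On the number of reference regions needed by coherent and strongly coherent confidence envelopes

Claude

*Autonomous unpublished manuscript*

Coherence and strong coherence of confidence envelopes have so far been separated by examples with three or four hypotheses. We ask what the difference is worth statistically: how many regions must be fixed in advance for each interpolation to certify a signal whose location is unknown? In the sparse Gaussian model, we determine the best false discovery proportion that can be certified from $m^\kappa$ regions, over all choices of regions and of bounds on them. For strongly coherent interpolation, it drops from one to zero at an explicit value of $\kappa$, and we find its exact exponent beyond that value. For coherent interpolation, it is an explicit fraction that stays positive for every $\kappa$. A single reference family attains all these limits. If validity is required under arbitrary dependence, the limit is one for every $\kappa$. For dense signals, the optimal excess of the bound is of order $1/\kappa$ with strong coherence and $1/\sqrt\kappa$ with coherence.

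## 1 Introduction

### 1.1 Motivations

A confidence envelope bounds the number of false discoveries in all subsets of $m$ hypotheses at once, so that a subset may be selected after seeing the data. One way to build it is to fix some regions in advance, bound the number of true nulls in each, and interpolate. Périer, Blanchard and Durand (2026) showed that the coherent interpolation of Goeman et al. (2021) can leave information unused. They called *strongly coherent* the envelopes that use all of it.

Their article describes two extremes. With all $2^m$ subsets as regions, every strongly coherent envelope is reproduced exactly, whichever interpolation is used. With a forest of $O(m)$ regions, the two interpolations agree again, but the simulated bounds on the smallest $p$-values are poor until local bounds are added.

We study what lies in between. *How many prespecified regions are needed to certify the smallest $p$-values, and does the answer depend on the interpolation?* For sparse signals too weak for the Bonferroni correction, we show that a vanishing bound on the false discovery proportion (FDP) takes polynomially many regions with strongly coherent interpolation, and more than any polynomial with coherent interpolation. Section 3 gives the exact trade-offs, and Section 4 treats dense signals.

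### 1.2 Model and notations

Write $[m]=\{1,\dots,m\}$ and $a\wedge b=\min(a,b)$. We observe $p$-values $p_1,\dots,p_m$. The sets of true and false nulls are $\mathcal H_0$ and $\mathcal H_1$, with sizes $m_0$ and $m_1$. Elements of $\mathcal H_1$ are called signals, and $V(S)=|S\cap\mathcal H_0|$. The level $\alpha\in(0,1)$ is fixed.

A reference family $\mathfrak R=(R_k,\zeta_k)_{k\in\mathcal K}$ consists of regions $R_k\subseteq[m]$ and integers $0\le\zeta_k\le|R_k|$. Let
$$\mathcal A(\mathfrak R)=\{A\subseteq[m]:\ |A\cap R_k|\le\zeta_k\text{ for all }k\},\qquad \mathcal E=\{\mathcal H_0\in\mathcal A(\mathfrak R)\}.$$
The collection $\mathcal A(\mathfrak R)$ is closed under taking subsets. We call $\mathcal E$ the *coverage event*. The family is *valid* if $\mathbb P(\mathcal E)\ge1-\alpha$ whenever the null $p$-values are independent and superuniform. Nothing is assumed about the other $p$-values.

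**Definition 1.1.** A family is *prespecified* if its regions do not depend on the $p$-values. Each $\zeta_k$ may be any measurable function of all the $p$-values. The family is *randomized* if it also depends on a seed independent of the data. We denote by $\mathcal C_\kappa$ the class of sequences, indexed by $m$, of valid prespecified families, randomized or not, with $|\mathcal K|\le m^\kappa$.

Power is measured in the Gaussian two-group model. Independently for each $i$, we have $i\in\mathcal H_1$ with probability $\varepsilon$, and
$$X_i\sim\mathcal N(\mu\mathbf 1\{i\in\mathcal H_1\},1),\qquad p_i=\bar\Phi(X_i),$$
where $\mu>0$ and $\bar\Phi=1-\Phi$ is the Gaussian tail. Given $X=(X_i)_i$, the events $\{i\in\mathcal H_0\}$ are independent. Their probabilities are $\ell_i=\ell(X_i)$, for the decreasing function
$$\ell(x)=\Big(1+\frac{\varepsilon}{1-\varepsilon}e^{\mu x-\mu^2/2}\Big)^{-1}.$$

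Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. A statement holds *w.h.p. on coverage* if the probability that $\mathcal E$ occurs and the statement fails tends to zero. For a valid family, it then holds with probability at least $1-\alpha-o(1)$. Lower bounds must take this form, since a valid family may set every $\zeta_k$ to zero with probability $\alpha$.

Except in Section 3.4, our lower bounds use only the event $\mathcal E$, and not validity. We prove them for non-randomized families. The randomized case follows by fixing a nearly least favourable seed for each $m$.

## 2 Literature review

### 2.1 Two interpolation devices

The envelopes of Blanchard et al. (2020) and Durand et al. (2020) are, respectively,
$$\hat V^{\rm JER}_{\mathfrak R}(S)=\max_{A\in\mathcal A(\mathfrak R)}|A\cap S|,\qquad
\hat V^{\rm DBNR}_{\mathfrak R}(S)=\min_{Q\subseteq\mathcal K}\Big(\sum_{k\in Q}\zeta_k+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\Big).$$
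The second expression is the simplified form of Périer et al. (2026). On $\mathcal E$, both envelopes bound $V(S)$ for every $S$. Both also satisfy
$$\hat V(S)\le\hat V(T)+|S\setminus T|.\tag{1}$$

Périer et al. (2026) prove that the strongly coherent envelopes are exactly those of the form $\hat V^{\rm JER}_{\mathfrak R}$. They also prove that
$$\hat V^{\rm JER}_{\mathfrak R}\le\hat V^{\rm DBNR}_{\mathfrak R}\le\hat V^{\rm XSG}_{\mathfrak R}.$$
Here $\hat V^{\rm XSG}_{\mathfrak R}$ is the envelope of Xu et al. (2024), which iterates the interpolation of Goeman et al. (2021) until coherence is reached. Our lower bounds on $\hat V^{\rm DBNR}_{\mathfrak R}$ therefore apply to $\hat V^{\rm XSG}_{\mathfrak R}$. So do our upper bounds, because they only add the $\zeta_k$ of disjoint regions inside $S$, and coherent envelopes are subadditive. By *coherent interpolation* we mean either of these two devices.

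Finally, given a local envelope $\hat V_k$ on each region, Périer et al. (2026) define
$$\tilde V(S)=\min_{Q\subseteq\mathcal K}\Big(\sum_{k\in Q}\hat V_k(S\cap R_k)+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\Big).$$
This uses a whole function on each region, so it is outside Definition 1.1.

### 2.2 Known comparisons

The two interpolations agree on forests (Durand et al., 2020). Tran et al. (2026), who found strong coherence independently under the name of perfect coherence, extend this to totally unimodular families. They and Périer et al. (2026) give small examples where the two differ. All these results concern a given family, whereas we optimize over families. Clerico et al. (2026) study a different restriction, on the data that each bound may use.

The sparse model below is that of Donoho and Jin (2004). Its Hamming error exponent appears in Genovese et al. (2012), and sharp multiple testing boundaries are given by Abraham et al. (2021). These works do not constrain the regions. To our knowledge, no lower bound on their number was known.

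### 2.3 Borrowed ideas

Our regions are Turán systems, that is, families of small sets such that every large set contains one of them. The block and random constructions are classical (see Sidorenko, 1995). Our local bounds are binomial $k$-FWER bounds in the spirit of Guo and Romano (2007). The contrast between $1/\kappa$ and $1/\sqrt\kappa$ parallels the one between dispersers and extractors (Radhakrishnan and Ta-Shma, 2000). Appendix A.1 uses the multiple exposure argument of Bollobás and Thomason (1987).

## 3 Sparse signals

### 3.1 The optimal bounds

Throughout this section,
$$\varepsilon=m^{-\beta},\qquad\mu=\sqrt{2r\log m},\qquad0<\beta<r<1.$$
Let $S_*$ be the set of indices of the $m_1$ smallest $p$-values. Its FDP tends to zero because $r>\beta$. The Bonferroni correction finds a vanishing fraction of the signals because $r<1$. An envelope covers all sets, so $m_1$ need not be known to build it.

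**Theorem 3.1.** *Let $\kappa>1$ and*
$$n=1+\Big\lfloor\frac{\kappa-1}{\beta}\Big\rfloor,\qquad z=\Big\lfloor\frac{1-\beta}{r-\beta}\Big\rfloor,$$
*and assume that neither ratio is an integer. Set*
$$f^{\rm JER}=\mathbf 1\{n\le z\},\qquad f^{\rm DBNR}=1\wedge\frac zn .$$
*For ${\rm op}\in\{{\rm JER},{\rm DBNR}\}$ and every $\eta>0$:*

1. *Every family in $\mathcal C_\kappa$ satisfies $\hat V^{\rm op}_{\mathfrak R}(S_*)\ge(f^{\rm op}-\eta)m_1$ w.h.p. on coverage.*
2. *The dyadic family of Section 3.2 satisfies $\hat V^{\rm op}_{\mathfrak R}(S_*)\le(f^{\rm op}+\eta)m_1$ w.h.p. This family belongs to $\mathcal C_\kappa$, is not randomized, and does not depend on $(\beta,r)$.*

Strongly coherent interpolation thus certifies a vanishing FDP above the boundary
$$r=\beta+\frac{1-\beta}{n}.$$
As $\kappa$ grows, this moves by steps from the Bonferroni boundary $r=1$ towards $r=\beta$. Coherent interpolation never certifies a vanishing FDP, since $z\ge1$.

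**Example 3.2.** For $\beta=0.5$ and $r=0.9$, the best limiting FDP bounds are as follows.

| $\kappa$ | $(1,1.5)$ | $(1.5,2)$ | $(2,2.5)$ | $(10.5,11)$ |
|---|---|---|---|---|
| Coherent | $1$ | $1/2$ | $1/3$ | $1/20$ |
| Strongly coherent | $1$ | $0$ | $0$ | $0$ |

A limiting bound of 5% takes about $m^{1.5}$ regions in one case and $m^{10.5}$ in the other.

We next give the rate when $f^{\rm JER}=0$. Let $\gamma_0=1-(r+\beta)^2/(4r)$ be the Hamming exponent, which lies in $(0,1-\beta)$. For $\gamma\in(\gamma_0,1-\beta]$, define
$$\delta(\gamma)=r-\beta-2\sqrt{r(1-\beta-\gamma)},\qquad\Psi(\gamma)=1+(1-\gamma)\Big\lfloor\frac{\gamma}{\delta(\gamma)}\Big\rfloor .$$

**Theorem 3.3.** *Let $\kappa>\Psi(1-\beta)$ and $\gamma_\kappa=\inf\{\gamma:\Psi(\gamma)\le\kappa\}$. Then $\gamma_0<\gamma_\kappa<1-\beta$, and for every $\eta>0$:*

1. *Every family in $\mathcal C_\kappa$ satisfies $\hat V^{\rm JER}_{\mathfrak R}(S_*)\ge m^{\gamma_\kappa-\eta}$ w.h.p. on coverage.*
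2. *The dyadic family satisfies $\hat V^{\rm JER}_{\mathfrak R}(S_*)\le m^{\gamma_\kappa+\eta}$ w.h.p.*
3. *With the local bounds (4) on the dyadic blocks, $\tilde V(S_*)\le m^{\gamma_0+\eta}$ w.h.p.*

In particular, no polynomial number of prespecified regions can match local bounds on a single forest.

We collect some facts used in the proofs. For $\gamma\in[\gamma_0,1-\beta]$, put
$$q(\gamma)=\big(\sqrt r-\sqrt{1-\beta-\gamma}\big)^2,\qquad x_\gamma=\sqrt{2q(\gamma)\log m}.$$
The function $q$ is increasing and at most $r$. Moreover $\delta=\gamma+q-1$, which vanishes at $\gamma_0$. Hence $\gamma/\delta=1+(1-q)/\delta$ is larger than one, strictly decreasing, and unbounded near $\gamma_0$. It follows that $\Psi$ is strictly decreasing, left-continuous and unbounded near $\gamma_0$. This proves $\gamma_0<\gamma_\kappa<1-\beta$.

The usual Gaussian tail estimates give
$$\bar\Phi(x_\gamma)\le m^{-q(\gamma)},\qquad m^{\gamma-o(1)}\le m\varepsilon\,\Phi(x_\gamma-\mu)\le m^\gamma,\qquad\ell(x_\gamma)=m^{-\delta(\gamma)+o(1)}.\tag{2}$$
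The set $T=\{i:X_i>x_{\gamma_0}\}$ either contains $S_*$ or is contained in it. Since $q(\gamma_0)=1-\gamma_0$, (2) yields
$$|S_*\setminus\mathcal H_1|=|\mathcal H_1\setminus S_*|\le|T\setminus\mathcal H_1|+|\mathcal H_1\setminus T|=O_{\mathbb P}(m^{\gamma_0}).\tag{3}$$
By (1) and (3), it suffices to prove the statements on $\hat V^{\rm JER}_{\mathfrak R}$ and $\hat V^{\rm DBNR}_{\mathfrak R}$ with $\mathcal H_1$ in place of $S_*$. Note also that $m_1/m^{1-\beta}\to1$ in probability.

### 3.2 A dyadic reference family

Let $J=\lfloor\log_2m\rfloor$. For each scale $b\in\{2,4,\dots,2^J\}$, cut $[m]$ into consecutive blocks of size $b$, the last one possibly shorter. There are at most $2m/b$ blocks at scale $b$, and all the blocks together form a forest. Write $N_t(S)=|\{i\in S:p_i>t\}|$. For a subset $S$ of a block at scale $b$, define
$$\hat V_b(S)=\min_{j\ge1}\big(j-1+N_{t_{b,j}}(S)\big),\qquad t_{b,j}=\frac1b\Big(\frac{\alpha b}{4mJ}\Big)^{1/j}.\tag{4}$$
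Call an integer $j\ge1$ *affordable at scale $b$* if $4mJb^{j-1}\le m^\kappa$. The *dyadic family* consists of the pairs $(R,\hat V_b(R))$, where $R$ is a subset of a block at scale $b$ and $|R|$ is affordable at that scale. If a set occurs at several scales, we keep its smallest bound.

**Proposition 3.4.** *The bounds (4) hold simultaneously with probability at least $1-\alpha$, and the dyadic family belongs to $\mathcal C_\kappa$. For every $S\subseteq[m]$, every scale $b$ and all $j,n\ge1$,*
$$\hat V^{\rm JER}_{\mathfrak R}(S)\le\frac{2(j-1)m}{b}+N_{t_{b,j}}(S)\qquad\text{if $j$ is affordable at scale $b$},\tag{5}$$
$$\hat V^{\rm DBNR}_{\mathfrak R}(S)\le\frac{j-1}{n}|S|+\frac{2(n-1)m}{b}+N_{t_{b,j}}(S)\qquad\text{if $n$ is affordable at scale $b$}.\tag{6}$$
*The right side of (5) bounds $\tilde V(S)$ for every $j$.*

*Proof.* A block contains at least $j$ null $p$-values in $[0,t_{b,j}]$ with probability at most
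$$\frac{(bt_{b,j})^j}{j!}=\frac{\alpha b}{4mJ\,j!}.$$
The sum over $j$, blocks and scales is at most $\alpha(e-1)/2\le\alpha$. Outside these events, all the bounds (4) hold.

If $n$ is the largest affordable size at scale $b$, this scale contributes at most $(2m/b)(b+\dots+b^n)\le4mb^{n-1}\le m^\kappa/J$ regions. So the family is in $\mathcal C_\kappa$.

Call $i$ small if $p_i\le t_{b,j}$. If $j$ is affordable, any $j$ small elements of a block form a region whose bound is at most $j-1$. A set in $\mathcal A(\mathfrak R)$ therefore has at most $j-1$ small elements in each block, which gives (5).

For (6), split the small elements of $S$ in each block into groups of size $n$, leaving at most $n-1$ aside. There are at most $|S|/n$ groups in total, and each is a region with bound at most $j-1$.

For $\tilde V$, take $Q$ to be the set of blocks at scale $b$. ∎

*Proof of Theorem 3.1, part 2.* Only the case $n>z$ needs a proof. Take $j=z+1\le n$ and a scale $b\in[m^\beta\log m,\,2m^\beta\log m)$. Since $1+\beta(n-1)<\kappa$, both $n$ and $j$ are affordable for large $m$. We have $m/b=o(m^{1-\beta})$ and
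$$t_{b,j}=m^{-\beta-(1-\beta)/j+o(1)},\qquad\beta+\frac{1-\beta}{j}<r.$$
A signal thus has $p_i>t_{b,j}$ with vanishing probability, so $N_{t_{b,j}}(\mathcal H_1)=o_{\mathbb P}(m_1)$. Apply (5) and (6) to $\mathcal H_1$. ∎

*Proof of Theorem 3.3, parts 2 and 3.* Fix $\gamma\in(\gamma_0,1-\beta)$. Take $j=\lfloor\gamma/\delta(\gamma)\rfloor+1$ and a scale $b\in[m^{1-\gamma},2m^{1-\gamma})$. Since $\gamma/j<\delta(\gamma)$, for large $m$ we have
$$t_{b,j}=m^{-(1-\gamma)-\gamma/j+o(1)}\ge m^{-q(\gamma)}\ge\bar\Phi(x_\gamma).$$
By (2), $\mathbb EN_{t_{b,j}}(\mathcal H_1)\le m^\gamma$. With (3), the right side of (5) at $S_*$ is $O_{\mathbb P}(m^\gamma)$. Taking $\gamma$ close to $\gamma_0$ proves part 3.

If $\gamma>\gamma_\kappa$, then $\Psi(\gamma)<\kappa$. As $4mJb^{j-1}=m^{\Psi(\gamma)+o(1)}$, the size $j$ is then affordable for large $m$. This proves part 2. ∎

### 3.3 Lower bounds for all prespecified families

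Two obstructions combine. First, a family cannot exclude many disjoint small sets, because one of them would consist of nulls only. Second, few prespecified regions contain many signals and also have a majority of signals.

**Lemma 3.5.** *Let $\mathcal G\supseteq\sigma(X)$ be a $\sigma$-field and $D\subseteq[m]$ a $\mathcal G$-measurable set. Suppose that, given $\mathcal G$, the events $\{i\in\mathcal H_0\}$ for $i\in D$ are independent, each with probability at least $\rho>0$. For every real $L\ge1$, there is a random set $M$ such that every subset of $D\setminus M$ of size at most $L$ belongs to $\mathcal A(\mathfrak R)$, and*
$$\mathbb P\big(\mathcal E,\ |M|>L\rho^{-L}\log m\big)\le1/m.$$

*Proof.* By a fixed rule, choose a maximal collection $F_1,\dots,F_\nu$ of disjoint subsets of $D$ that have size at most $L$ and are not in $\mathcal A(\mathfrak R)$. Let $M$ be their union. Maximality gives the first property.

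The collection is $\mathcal G$-measurable, and on $\mathcal E$ no $F_j$ is contained in $\mathcal H_0$. Hence $\mathbb P(\mathcal E\mid\mathcal G)\le\exp(-\nu\rho^L)$. The second property follows from $|M|\le L\nu$. ∎

**Lemma 3.6.** *Assume $\varepsilon\le1/6$. Fix $x\in\mathbb R$ and integers $n,z\ge1$, and put*
$$D=\{i:X_i\le x\},\qquad W=D\cap\mathcal H_1,\qquad w=\varepsilon\Phi(x-\mu).$$
*There is a random set $\Gamma$ with $\mathbb E|\Gamma|\le C_n|\mathcal K|w^{n+1}$, where $C_n$ depends only on $n$, such that the following holds on $\mathcal E$. If $M$ is any set such that every subset of $D\setminus M$ of size at most $z$ belongs to $\mathcal A(\mathfrak R)$, then $A=W\setminus(M\cup\Gamma)$ satisfies*
$$\hat V^{\rm JER}_{\mathfrak R}(\mathcal H_1)\ge\mathbf 1\{n\le z\}\,|A|,\qquad\hat V^{\rm DBNR}_{\mathfrak R}(\mathcal H_1)\ge\Big(1\wedge\frac zn\Big)|A|.$$

*Proof.* Call a region $R$ *crowded* if $|R\cap W|\ge n+1$ and $|R\cap\mathcal H_1|>|R|/2$. Let $\Gamma$ be the union of the crowded regions.

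A crowded region of size $l$ has $n+1$ elements in $W$, and more than $l/2-n-1$ signals among its other elements. Sum over the choices of the first $n+1$ elements, and apply Markov's inequality to $4^Y$, where $Y$ counts the other signals. This gives
$$\mathbb P(R\text{ is crowded})\le(lw)^{n+1}(1+3\varepsilon)^l\,4^{n+1-l/2}\le(4lw)^{n+1}(3/4)^l.$$
The bound on $\mathbb E|\Gamma|$ follows with $C_n=4^{n+1}\max_l l^{n+2}(3/4)^l$.

Now work on $\mathcal E$, and suppose that $|A\cap R_k|>\zeta_k$. Any $\zeta_k+1$ elements of $A\cap R_k$ form a subset of $D\setminus M$ outside $\mathcal A(\mathfrak R)$, so $\zeta_k\ge z$. Also,
$$|R_k\cap\mathcal H_1|\ge|A\cap R_k|>\zeta_k\ge|R_k\cap\mathcal H_0|,$$
so $R_k$ has a majority of signals. It is not crowded, because it meets $A$, and hence $|R_k\cap W|\le n$. We have shown that
$$|A\cap R_k|>\zeta_k\quad\Longrightarrow\quad z\le\zeta_k<|A\cap R_k|\le n.$$
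If $n\le z$, this forces $A\in\mathcal A(\mathfrak R)$, which proves the first inequality. In all cases, $\zeta_k\ge(1\wedge z/n)|A\cap R_k|$ for every $k$. Summing over $k\in Q$ and adding the uncovered elements of $A$ proves the second. ∎

*Proof of Theorem 3.1, part 1.* Take $x=\mu+(\log m)^{1/4}$ in Lemma 3.6. Then $|W|/m_1\to1$ in probability, and $\ell(x)=m^{-(r-\beta)+o(1)}$. Apply Lemma 3.5 with $\mathcal G=\sigma(X)$, $\rho=\ell(x)$ and $L=z$. We obtain
$$|M|\le m^{z(r-\beta)+o(1)}\ \text{ w.h.p. on coverage},\qquad\mathbb E|\Gamma|\le C_nm^{\kappa-\beta(n+1)}.$$
By the definitions of $z$ and $n$, both exponents are strictly smaller than $1-\beta$. So $|A|\ge(1-\eta)m_1$ w.h.p. on coverage, and Lemma 3.6 concludes. ∎

*Proof of Theorem 3.3, part 1.* Choose $\gamma\in(\gamma_0,\gamma_\kappa)$ with $\gamma>\gamma_\kappa-\eta$ and with $\gamma/\delta(\gamma)$ not an integer. Apply both lemmas as above, now with $x=x_\gamma$ and $n=z=\lfloor\gamma/\delta(\gamma)\rfloor$. By (2), $|W|=m^{\gamma+o(1)}$ w.h.p., and
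$$|M|\le m^{z\delta(\gamma)+o(1)}\ \text{ w.h.p. on coverage},\qquad\mathbb E|\Gamma|\le m^{\kappa-(1-\gamma)(z+1)+o(1)}.$$
We have $z\delta(\gamma)<\gamma$. The second exponent equals $\gamma+\kappa-\Psi(\gamma)$, which is less than $\gamma$ because $\gamma<\gamma_\kappa$. Hence $\hat V^{\rm JER}_{\mathfrak R}(\mathcal H_1)\ge|W|/2$ w.h.p. on coverage. ∎

### 3.4 Arbitrary dependence

Under arbitrary dependence, data-dependent regions can still certify a vanishing FDP. Let $h_m=\sum_{j\le m}1/j$. By the inequality of Hommel (1983), with probability at least $1-\alpha$, for every $j$ at most $j-1$ null $p$-values lie in $[0,\alpha j/(mh_m)]$. Taking $j=\lceil m^{1-\beta}/\log m\rceil$ gives a bound $o_{\mathbb P}(m_1)$ on $V(S_*)$. Polynomially many prespecified regions cannot do this.

**Theorem 3.7.** *Consider non-randomized prespecified families with at most $m^\kappa$ regions, for any fixed $\kappa\ge1$. Suppose that $\mathbb P(H\notin\mathcal A(\mathfrak R))\le\alpha$ for every $H\subseteq[m]$ and every joint law under which each $p_i$, $i\in H$, is superuniform. Then, in the sparse model and for every $\eta>0$,*
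$$\hat V^{\rm JER}_{\mathfrak R}(S_*)\ge(1-\eta)m_1\quad\text{w.h.p. on coverage.}$$

Appendix A.1 contains the proof.

## 4 Dense signals

We now fix $\varepsilon\in(0,1)$, $\mu>0$ and $\tau\in(0,1)$. Write $\pi_0=1-\varepsilon$ and $S_\tau=\{i:p_i\le\tau\}$, so that $V(S_\tau)/m\to\pi_0\tau$ in probability.

### 4.1 Nearly linear families

**Proposition 4.1.** *For any prespecified families with at most $m^{1+o(1)}$ regions and every $\eta>0$,*
$$\hat V^{\rm JER}_{\mathfrak R}(S_\tau)\ge\big(|S_\tau|\wedge m_0\big)-\eta m\quad\text{w.h.p. on coverage.}$$

The proof is in Appendix A.2. A forest has at most $2m-1$ distinct nonempty regions. When the signal has no spatial structure, it therefore says no more about $S_\tau$, to first order, than knowledge of $m_0$ would. This holds however the $\zeta_k$ are computed, and it agrees with the weakness seen by Périer et al. (2026) at low signal density.

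### 4.2 Polynomial families

**Theorem 4.2.** *There is $c=c(\varepsilon,\mu,\tau)>0$ such that the following holds for every $\kappa\ge2$.*

1. *Every family in $\mathcal C_\kappa$ satisfies, w.h.p. on coverage,*
$$\frac{\hat V^{\rm JER}_{\mathfrak R}(S_\tau)}m\ge\pi_0\tau+\frac c\kappa,\qquad\frac{\hat V^{\rm DBNR}_{\mathfrak R}(S_\tau)}m\ge\pi_0\tau+\frac c{\sqrt\kappa}.$$
2. *There are randomized families $\mathfrak R_1,\mathfrak R_2$ in $\mathcal C_\kappa$, not depending on $(\varepsilon,\mu,\tau)$, such that w.h.p.*
$$\frac{\hat V^{\rm JER}_{\mathfrak R_1}(S_\tau)}m\le\pi_0\tau+\frac1\kappa,\qquad\frac{\hat V^{\rm DBNR}_{\mathfrak R_2}(S_\tau)}m\le\pi_0\tau+\frac1{\sqrt\kappa}.$$

The proof is in Appendices A.3 and A.4. For small $\eta$, an excess of $\eta m$ thus takes $m^{\Theta(1/\eta)}$ regions with strongly coherent interpolation and $m^{\Theta(1/\eta^2)}$ with coherent interpolation. The former only needs each oversized subset of $S_\tau$ to contain one excluded region. The latter needs accurate null counts on the pieces of a single cover.

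## 5 Conclusion

When regions are fixed in advance, strong coherence changes what can be certified, even after the regions and their bounds have been optimized for each interpolation. Local bounds on one forest achieve a rate that no polynomial number of regions can reach.

The results are asymptotic, and convergence in the sparse model can be slow. They concern signals with no spatial structure, so they do not limit the gain from regions chosen with good prior knowledge. We have not determined the limits in Theorem 3.1 when one of its ratios is an integer, nor the sharp constants in Theorem 4.2.

## A Deferred proofs

### A.1 Proof of Theorem 3.7

Let $n=1+\lfloor(\kappa-1)/\beta\rfloor$, $x=\mu+(\log m)^{1/4}$ and $t=\bar\Phi(x)=m^{-r+o(1)}$. Fix $\lambda\in(\alpha,1)$, and take $m$ large enough that $t<\lambda$. Below, $F$ ranges over the nonempty sets of size at most $n$.

Let $\mathcal D_F$ be the collection of sets $Z\subseteq[m]\setminus F$ that have a *witness*. A witness is a vector $p\in[0,1]^m$ such that
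$$p_i\ge t\text{ on }F,\qquad p_i\ge\lambda\text{ on }Z,\qquad F\notin\mathcal A(\mathfrak R(p)).$$
The collection $\mathcal D_F$ is deterministic and closed under taking subsets.

**Step 1.** We claim that any $H\subseteq[m]$ contains fewer than $1/t$ disjoint sets $F$ with $H\setminus F\in\mathcal D_F$.

Suppose that it contains $\nu\ge1/t$ of them. Let $p$ equal each of the $\nu$ witnesses with probability $\lambda/\nu$, and equal $(1,\dots,1)$ otherwise. For $i\in H$, disjointness gives
$$\mathbb P(p_i<t)=0,\qquad\mathbb P(p_i<\lambda)\le\lambda/\nu\le t,\qquad\mathbb P(p_i<1)\le\lambda.$$
So $p_i$ is superuniform. Yet $H\notin\mathcal A(\mathfrak R)$ with probability at least $\lambda>\alpha$, a contradiction.

**Step 2.** In the sparse model, $U=\{i:p_i\ge\lambda\}$ contains each index independently, with a probability $d\ge(1-\lambda)/2$ for large $m$. Call $F$ *typical* if
$$\mathbb P(U\setminus F\in\mathcal D_F)\ge m^{-n-1}.$$
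Let $D=\{i:X_i\le x\}=\{i:p_i\ge t\}$. If $F\subseteq D$ and $F\notin\mathcal A(\mathfrak R)$, the observed vector is a witness for $U\setminus F$. There are at most $m^n$ sets $F$. Hence, with probability at least $1-1/m$, every $F\subseteq D$ outside $\mathcal A(\mathfrak R)$ is typical.

**Step 3.** Let $k=\lceil\log m\rceil$. The set $U$ has the law of the union of $k$ independent copies of a set $U'$ that contains each index independently with probability $d'$, where $1-(1-d')^k=d$. In particular $d'\ge d/k$. Since $\mathcal D_F$ is closed under taking subsets, a typical $F$ satisfies
$$\mathbb P(U'\setminus F\in\mathcal D_F)\ge m^{-(n+1)/k}\ge e^{-n-1}.$$
This event is independent of $\{F\subseteq U'\}$.

Take a maximal collection of disjoint typical sets, with $\nu$ members and union $M$. Applying Step 1 to $H=U'$ and taking expectations gives
$$\nu\,(d/k)^ne^{-n-1}\le1/t.$$
So the deterministic set $M$ has size at most $m^{r+o(1)}=o(m)$, and $\mathbb E|M\cap\mathcal H_1|=o(m^{1-\beta})$.

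**Step 4.** Every typical set meets $M$. By Step 2, w.h.p. every subset of $D\setminus M$ of size at most $n$ lies in $\mathcal A(\mathfrak R)$. Apply Lemma 3.6 with $z=n$. As in the proof of Theorem 3.1, $|W|/m_1\to1$ in probability and $\mathbb E|\Gamma|=o(m^{1-\beta})$. Thus $|A|/m_1\to1$ in probability, and (1) and (3) conclude. ∎

### A.2 Proof of Proposition 4.1

Choose $\tau'\in(0,\tau)$ such that $d=\mathbb P(\tau'\le p_1\le\tau)$ satisfies
$$\big(\mathbb P(p_1\le\tau)\wedge\pi_0\big)-\eta<d<\pi_0.$$
Let $D=\{i:\tau'\le p_i\le\tau\}$. Apply Lemma 3.5 with $\mathcal G=\sigma(X)$, $\rho=\ell(\bar\Phi^{-1}(\tau'))$ and $L=\log m/(2\log(1/\rho))$. Then $|M|\le L\sqrt m\log m$ w.h.p. on coverage.

Let $\Gamma$ be the union of the regions $R$ with $|R|>L$ and $|R\cap D|>|R\cap\mathcal H_0|$. By Hoeffding's inequality,
$$\mathbb E|\Gamma|\le|\mathcal K|\sup_{l>L}\,l\,e^{-(\pi_0-d)^2l/2}=o(m).$$
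On $\mathcal E$, the set $A=D\setminus(M\cup\Gamma)$ lies in $\mathcal A(\mathfrak R)$. Indeed, the constraints with $|R_k|\le L$ hold by the property of $M$. A larger region that meets $A$ has $|A\cap R_k|\le|R_k\cap\mathcal H_0|\le\zeta_k$. Since $A\subseteq S_\tau$ and $|D|/m\to d$ in probability, the result follows. ∎

### A.3 Proof of Theorem 4.2, part 1

Write $S=S_\tau$ and set
$$u=\pi_0(1-\tau),\quad\sigma^2=\mathbb E\big[\ell_1(1-\ell_1)\mathbf 1\{p_1\le\tau\}\big]>0,\quad L=\frac{64\kappa\log m}{u^2},\quad a=\frac{u^2}{128\kappa}.$$
We prove the result with $c=u^2\sigma^2/256$.

Using auxiliary randomness, let $Z$ contain each $i\in S\cap\mathcal H_1$ independently with probability $a\ell_i$. The variables $\mathbf 1\{i\in\mathcal H_0\setminus S\}-\mathbf 1\{i\in Z\}$ are i.i.d., lie in $[-1,1]$, and have mean at least $u-a\ge3u/4$. By Hoeffding's inequality and a union bound, with probability at least $1-m^\kappa e^{-u^2L/32}=1-m^{-\kappa}$,
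$$|R_k\cap(\mathcal H_0\setminus S)|\ge|R_k\cap Z|+\frac u2|R_k|\quad\text{whenever }|R_k|>L.\tag{7}$$

**Strongly coherent interpolation.** Let $D=(S\cap\mathcal H_0)\cup Z$ and $\mathcal G=\sigma(X,D)$. Given $\mathcal G$, the indices in $D$ are null independently, with probabilities
$$\frac{\ell_i}{\ell_i+a\ell_i(1-\ell_i)}\ge e^{-a}.$$
Since $e^{aL}=\sqrt m$, Lemma 3.5 gives $|M|\le L\sqrt m\log m$ w.h.p. on coverage.

The set $D\setminus M$ satisfies every constraint with $|R_k|\le L$. On $\mathcal E$ and (7), it satisfies the others too, because $|D\cap R_k|\le|\mathcal H_0\cap R_k|\le\zeta_k$. So $\hat V^{\rm JER}_{\mathfrak R}(S)\ge|D|-|M|$. Finally, $|D|/m\to\pi_0\tau+a\sigma^2$ in probability, and $a\sigma^2>c/\kappa$.

**Coherent interpolation.** Let $a'=u/(8\sqrt\kappa)$ and $\ell'_i=\ell_i+a'\ell_i(1-\ell_i)\le1$. By a fixed rule, choose $Q$ attaining $\hat V^{\rm DBNR}_{\mathfrak R}(S)$, and partition the covered part of $S$ into sets $P_k\subseteq R_k$, $k\in Q$. These choices are functions of $X$. Put
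$$Q_0=\{k\in Q:|R_k|\le L\},\qquad Y_k=|P_k\cap\mathcal H_0|,\qquad e_k=\mathbb P(Y_k>\zeta_k\mid X).$$

Given $X$, the $Y_k$ are independent, so $\mathbb P(\mathcal E\mid X)\le\exp(-\sum_{k\in Q_0}e_k)$. Therefore $\sum_{k\in Q_0}e_k\le\log m$ w.h.p. on coverage.

Keep $X$ fixed, and let $\mathbb P'$ be the law under which the indices are null independently with probabilities $\ell'_i$. For $k\in Q_0$, apply the Cauchy–Schwarz inequality to the likelihood ratio on $P_k$. This gives
$$\mathbb P'(Y_k>\zeta_k)^2\le e_k\prod_{i\in P_k}\big(1+a'^2\ell_i(1-\ell_i)\big)\le e_k\exp(a'^2L/4)=e_k\,m^{1/4}.$$
As $Y_k\le L$, we get
$$\sum_{i\in P_k}\ell'_i=\mathbb E'Y_k\le\zeta_k+Lm^{1/8}\sqrt{e_k}.$$
We have $e_k=0$ when $P_k$ is empty, so at most $m$ of the $e_k$ are nonzero. Hence, w.h.p. on coverage,
$$\sum_{k\in Q_0}\zeta_k\ge\sum_{k\in Q_0}\sum_{i\in P_k}\ell'_i-Lm^{1/8}\sqrt{m\log m}.\tag{8}$$

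Now let $T=\bigcup_{k\in Q\setminus Q_0}P_k$. On $\mathcal E$ and (7), each $k\in Q\setminus Q_0$ has $\zeta_k\ge Y_k+u|P_k|/2$. Since $T$ is a function of $X$, Chebyshev's inequality gives $|T\cap\mathcal H_0|\ge\sum_{i\in T}\ell_i-m^{2/3}$ w.h.p. As $\ell'_i\le\ell_i+u/2$, we obtain
$$\sum_{k\in Q\setminus Q_0}\zeta_k\ge\sum_{i\in T}\ell'_i-m^{2/3}.\tag{9}$$

Each uncovered element of $S$ contributes $1\ge\ell'_i$ to the bound. Together with (8) and (9), this gives
$$\hat V^{\rm DBNR}_{\mathfrak R}(S)\ge\sum_{i\in S}\ell'_i-o(m)\quad\text{w.h.p. on coverage.}$$
Finally, $m^{-1}\sum_{i\in S}\ell'_i\to\pi_0\tau+a'\sigma^2$ in probability, and $a'\sigma^2>c/\sqrt\kappa$. ∎

### A.4 Proof of Theorem 4.2, part 2

We define both families for large $m$. They use a confidence version of the estimator of Storey (2002),
$$\hat\pi=1\wedge\frac{|\{i:p_i>1-m^{-1/4}\}|+\sqrt{m\log(2/\alpha)/2}}{m^{3/4}}.$$
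For independent superuniform nulls, Hoeffding's inequality gives $\mathbb P(\hat\pi<m_0/m)\le\alpha/2$. In the two-group model, a signal has $p_i>1-h$ with probability $o(h)$ as $h\to0$. Chebyshev's inequality then gives $\hat\pi\to\pi_0$ in probability.

**The family $\mathfrak R_1$.** Let $I=\lceil\log^2m\rceil$. For each $1\le j\le I$, draw $\lfloor m^\kappa/I\rfloor$ independent uniform subsets of $[m]$ of size $j$. Put $y_j=(\alpha/(2m^\kappa))^{1/j}$. A region of size $j$ receives the bound $j-1$ if all its $p$-values are at most $y_j/\hat\pi$, and the bound $j$ otherwise.

To check validity, we may assume $m_0\ge1$. When $\hat\pi\ge m_0/m$, a region can be violated only if it lies in $\mathcal H_0$ and all its $p$-values are at most $y_jm/m_0$. This has probability at most
$$(m_0/m)^j\,(y_jm/m_0)^j=\frac{\alpha}{2m^\kappa}.$$
A union bound shows that $\mathfrak R_1$ is in $\mathcal C_\kappa$.

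The weighted arithmetic-geometric mean inequality gives $(\pi_0\tau)^{1-1/\kappa}<\pi_0\tau+1/\kappa$. We can therefore fix $x,y\in(0,1)$ with
$$x>\pi_0\tau,\qquad x^{1-1/\kappa}<y<\pi_0\tau+1/\kappa.$$
Take $j=\lceil\log(2m^\kappa/\alpha)/\log(1/x)\rceil$, so that $y_j\ge x$, and $j\le I$ for large $m$. W.h.p. $\tau\le y_j/\hat\pi$, and then every region of size $j$ inside $S_\tau$ has bound $j-1$.

A fixed set of size at least $ym$ contains a given region of size $j$ with probability at least
$$(y-j/m)^j=m^{-\kappa\log y/\log x+o(1)}.$$
Since $\kappa\log y/\log x<\kappa-1$, it contains none of these regions with probability at most $\exp(-m^{1+\theta})$, for some $\theta>0$ and large $m$. By a union bound over $2^m$ sets, w.h.p. every set of size at least $ym$ contains such a region. No subset of $S_\tau$ of that size is then in $\mathcal A(\mathfrak R_1)$, so $\hat V^{\rm JER}_{\mathfrak R_1}(S_\tau)\le ym$.

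**The family $\mathfrak R_2$.** Let $b=\lfloor(\kappa-1)\log_2m\rfloor$ and $\Delta=\sqrt{b\log(2m/\alpha)/2}$. Cut a uniformly random ordering of $[m]$ into $\lfloor m/b\rfloor$ blocks of size $b$, ignoring the remainder. The regions are all the subsets of the blocks, and there are at most $(m/b)2^b\le m^\kappa$ of them. A region $R$ receives the bound
$$|R|\wedge\min_{t\in\{1/b,2/b,\dots,1\}}\big(N_t(R)+\lfloor b\hat\pi t+\Delta\rfloor\big).$$

For a block $B$ and a grid point $t$, let $Y=|\{i\in B\cap\mathcal H_0:p_i\le t\}|$. For $s\ge0$, independence of the nulls and then Maclaurin's inequality for elementary symmetric means give
$$\mathbb Ee^{sY}\le\mathbb E\prod_{i\in B}\big(1+t(e^s-1)\mathbf 1\{i\in\mathcal H_0\}\big)\le\Big(1+\frac{m_0}mt(e^s-1)\Big)^b.$$
The right side is a binomial moment generating function. Hoeffding's bound therefore applies:
$$\mathbb P\big(Y>btm_0/m+\Delta\big)\le e^{-2\Delta^2/b}=\frac{\alpha}{2m}.$$
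There are at most $m$ pairs $(B,t)$, so $\mathfrak R_2$ is in $\mathcal C_\kappa$.

Use the disjoint regions $S_\tau\cap B$, with $t=\lceil b\tau\rceil/b$. Fewer than $b$ elements of $S_\tau$ remain uncovered, so
$$\frac{\hat V^{\rm DBNR}_{\mathfrak R_2}(S_\tau)}m\le\hat\pi\Big(\tau+\frac1b\Big)+\frac\Delta b+\frac bm .$$
The right side converges in probability to $\pi_0\tau+\sqrt{\log2/(2(\kappa-1))}$, which is strictly less than $\pi_0\tau+1/\sqrt\kappa$ for $\kappa\ge2$. ∎
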